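\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\ori}{\mathrm{ori}}
\newcommand{\cvx}{\mathrm{cvx}}
\newcommand{\pure}{\mathrm{pure}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Exact Convexification of Mixed-Autonomy Ride-Sharing and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a ride-sharing platform that prices rides, pays human drivers, operates autonomous vehicles, and offers each ride to a driver first. Wei, Rodriguez, Pedarsani and Coogan stated that the resulting nonconvex profit maximization problem is equivalent to a convex program. First, we give a counterexample and propose a different convex program. Then we determine exactly when convexification is possible. Let $\beta$ be the retention probability of a driver and $\sigma$ the per-period cost of an autonomous vehicle relative to a driver. The new program is exact on all networks if and only if $\sigma\le 1/(2-\beta)$ or $\sigma\ge1$, and it is exact for every $\sigma$ on several families of networks. Its error never exceeds an explicit fraction, at most $(1-\beta)/4$, of the operating cost. Finally, for every $\sigma$ between the two thresholds, we show that no convex reformulation is exact and that approximating the optimal profit within some constant factor is NP-hard. As $\beta\to1$, the hardness bound matches our error bound, including its constant.
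\end{abstract}

\section{Introduction}

A ride-sharing platform that adds autonomous vehicles (AVs) to its fleet has two kinds of supply. Drivers join where they are needed and eventually leave, whereas AVs stay in the network and must be brought back from wherever riders take them. Drivers can therefore be the cheaper way to serve unbalanced demand even when AVs cost less per period. If the platform also promises to offer rides to drivers first, its planning problem is nonconvex.

Spatial models of each kind of supply are well developed; see \cite{BCS} for drivers and \cite{ZP} for AVs. For mixed fleets, one line of work studies market structure without a network \cite{ST,LvR}. Another keeps the network. Gao \emph{et al.}\ \cite{Gao} obtain a nonconvex bi-level problem in a model with queueing drivers, treat it numerically, and bound the loss of an AV-first policy on two regions. Closest to us, Wei, Rodriguez, Pedarsani and Coogan \cite{WRPC} add AVs to the model of \cite{BCS}. Their main theorem asserts that a certain convex program gives the optimal profit on every network and for all costs. The journal version \cite{WPC} retains this theorem and further concludes that driver priority and AV priority are equally profitable.

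In this paper, we determine how far the model of \cite{WRPC} can be convexified. Both assertions just mentioned turn out to be false in general. We replace the program of \cite{WRPC} with one that is exact on every network when the AV cost lies outside an explicit interval. Inside the interval it has a small explicit error, and it remains exact on families that include the star-to-complete networks studied in \cite{WRPC}. We then show that the interval is sharp. At each of its points there is no exact convex reformulation and, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time approximation scheme. Our error bound is also asymptotically the best that any polynomial-time algorithm can guarantee.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:profit} simplifies the profit maximization problem and gives the counterexample. Section~\ref{sec:alt} introduces the new program and bounds its error. Section~\ref{sec:free} identifies networks on which it is always exact, and Section~\ref{sec:hard} proves the matching impossibility results. Section~\ref{sec:num} works through an example, and Section~\ref{sec:conc} concludes.

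\section{Problem Formulation}
\label{sec:model}

We use the model of \cite{WRPC}. Throughout, $\|\cdot\|$ is the $\ell_1$ norm. Inequalities, maxima, minima, absolute values and positive parts of vectors are taken entrywise.

\subsection{Model Definition}

There are $n$ locations, and every trip takes one period. The data are:
\begin{itemize}
\item $\theta_i$, the mass of potential riders per period at location $i$;
\item $A=[\alpha_{ij}]$, the row-stochastic matrix of their destinations, with transpose $P=A^T$;
\item $F$, the continuous distribution of willingness to pay, with support $[0,\bar p]$;
\item $\beta\in(0,1)$, the probability that a driver stays for another period;
\item $\omega>0$, a driver's lifetime outside option;
\item $s>0$, the cost charged per AV per period.
\end{itemize}
A price $p_i$ produces the demand $d_i=\theta_i(1-F(p_i))$. We treat $d\in[0,\theta]$ as the decision variable, so revenue is
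\[
R(d)=\textstyle\sum_i d_iF^{-1}(1-d_i/\theta_i).
\]

\begin{assum}\label{as:1}
The graph of $A$ is strongly connected, $\theta_i>0$ for all $i$, and $R$ is concave.
\end{assum}

In \cite{WRPC} it is also assumed that $\alpha_{ii}=0$. Our positive results do not need this, and all our counterexamples and hard instances satisfy it. We write $w=(1-\beta)\omega$ for the per-period cost of a driver, and set
\begin{gather*}
\sigma=s/w,\qquad \kappa=1-\sigma,\qquad \lambda=\sigma-\beta,\\
\eta=\sigma(2-\beta)-1=\lambda-(1-\beta)\kappa .
\end{gather*}

\begin{definition}
The \emph{mixing window} is the interval $1/(2-\beta)<\sigma<1$. Equivalently, $\eta>0$ and $\kappa>0$.
\end{definition}

In the window we have $0<\lambda<1-\beta$.

\subsection{Equilibrium Definition}

Let $x_i$ and $z_i$ be the masses of drivers and AVs at $i$, and let $\delta_i$ be the mass of drivers who join there each period. The matrices $y$ and $r$ record the empty trips of drivers and AVs. Because drivers have priority, they serve $\min\{x,d\}$, and AVs serve $(d-x)^+$. A steady state satisfies
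\begin{equation}\label{eq:flow}
\begin{aligned}
x&=\beta\left[P\min\{x,d\}+y^T\one\right]+\delta,\\
y\one&=(x-d)^+,\\
z&=P(d-x)^++r^T\one,\\
r\one&=z-(d-x)^+,\qquad x,y,z,r,\delta\ge0 .
\end{aligned}
\end{equation}
When all demands are positive, paying $w\max\{1,x_i/d_i\}$ per ride at $i$ makes such a state an equilibrium with wage bill $\omega\|\delta\|$ \cite[Lemma~1]{WRPC}.

\section{Profit-Maximization Optimization Problem}
\label{sec:profit}

The \emph{original problem} of \cite[Theorem~1]{WRPC} is
\begin{equation}\label{eq:ori}
\begin{aligned}
\phi^{\ori}=\max\ & R(d)-\omega\|\delta\|-s\|z\|\\
\text{s.t. }&\eqref{eq:flow},\quad 0\le d\le\theta .
\end{aligned}
\end{equation}
We first eliminate the empty trips. A \emph{split} of $d$ is a vector $h\in[0,d]$ of rides given to drivers, and $a=d-h$ always denotes the rides given to AVs. Define
\begin{gather*}
X(h)=\|\max\{h,\beta Ph\}\|,\quad Z(a)=\|\max\{a,Pa\}\|,\\
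f(h)=X(h)+\sigma Z(d-h).
\end{gather*}
A split is \emph{admissible} if
\begin{equation}\label{eq:adm}
h\ge\min\{d,\beta Ph\}.
\end{equation}
Let $C^{\ori}(d)$ be the minimum of $f$ over admissible splits, and $C^{\cvx}(d)$ its minimum over all splits.

\begin{lemma}\label{lem:split}
We have $\phi^{\ori}=\max_{0\le d\le\theta}\{R(d)-wC^{\ori}(d)\}$. Every admissible split gives a feasible point of \eqref{eq:ori} with cost $wf(h)$.
\end{lemma}
\begin{proof}
Suppose \eqref{eq:flow} holds, and put $h=\min\{x,d\}$. Summing the driver equations gives $\|\delta\|=(1-\beta)\|x\|$. Moreover $x\ge\max\{h,\beta Ph\}$ and $z\ge\max\{a,Pa\}$. Hence $h$ is admissible and the cost is at least $wf(h)$.

Conversely, let $h$ be admissible, and put $x=\max\{h,\beta Ph\}$ and $z=\max\{a,Pa\}$. Then $\min\{x,d\}=h$ by \eqref{eq:adm}. The vectors $b=x-h$ and $c=x-\beta Ph$ are nonnegative, and $\|c\|=\|x\|-\beta\|h\|\ge\beta\|b\|$. Also $\|z-a\|=\|z-Pa\|$. With the convention $0/0=0$, the choices
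\begin{gather*}
y=\frac{bc^T}{\|c\|},\qquad \delta=\Big(1-\frac{\beta\|b\|}{\|c\|}\Big)c,\\
r=\frac{(z-a)(z-Pa)^T}{\|z-a\|}
\end{gather*}
satisfy \eqref{eq:flow} at cost $wf(h)$.
\end{proof}

Under \emph{AV priority} \cite{WPC}, AVs serve $\min\{z,d\}$ and drivers serve the rest. The same construction realizes, under that rule, every split with $a\ge\min\{d,Pa\}$.

The convex program of \cite{WRPC,WPC} has the objective of \eqref{eq:ori} and the constraints
\begin{equation}\label{eq:old}
\begin{gathered}
x=\beta Px+\delta,\qquad z=P(d-x)+r^T\one,\\
r\one=z-(d-x),\qquad x,z,r,\delta\ge0 .
\end{gathered}
\end{equation}
Theorem~1 of each paper states that its value is $\phi^{\ori}$.

\begin{prop}\label{prop:counter}
On three locations with uniform $F$, the value of the program with constraints \eqref{eq:old} can be an arbitrarily small fraction of $\phi^{\ori}$.
\end{prop}
\begin{proof}
Take the cycle $1\to2\to3\to1$, with $\bar p=1$, $\theta=(1,\vartheta,\vartheta)$, $\beta=1/2$, $\omega=8/7$ and $s=1$. The admissible split $h=d=(1/14,0,0)$ has revenue $13/196$ and cost $12/196$, so $\phi^{\ori}\ge1/196$.

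Under \eqref{eq:old}, $x_2\ge x_1/2$ and $x_3\ge x_1/4$, so $\omega\|\delta\|=\frac47\|x\|\ge x_1$. Also $z_1\ge d_1-x_1$. The cost is thus at least $d_1$, which is at least the revenue at location $1$. The other two locations earn at most $\vartheta/2$ together. Let $\vartheta\to0$.
\end{proof}

The proof in \cite{WRPC} identifies \eqref{eq:old} at $z=0$ with the human-only problem. However, \eqref{eq:old} makes unassigned drivers move according to $A$, whereas \eqref{eq:flow} lets them go anywhere.

\section{Alternative Optimization Problem}
\label{sec:alt}

We propose instead the convex program
\begin{equation}\label{eq:cvx}
\begin{aligned}
\phi^{\cvx}=\max\ & R(h+a)-w\one^Tx-s\one^Tz\\
\text{s.t. }& x\ge h,\quad x\ge\beta Ph,\\
& z\ge a,\quad z\ge Pa,\\
& h,a\ge0,\quad h+a\le\theta .
\end{aligned}
\end{equation}
It has $4n$ variables and is a quadratic program when $F$ is uniform. Its value is $\max_d\{R(d)-wC^{\cvx}(d)\}$. Let $K=w\one^Tx+s\one^Tz$ be the operating cost of an optimal solution. Let $\phi^{\pure}$ be the larger of the two values obtained by adding to \eqref{eq:cvx} the constraint $a=0$ or the constraint $h=0$. Finally, set
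\[
\rho=\Big(\frac1\eta+\frac\sigma\kappa\Big)^{-1}
\]
in the mixing window, and $\rho=0$ outside it.

\begin{thm}\label{thm:main}
On every network,
\begin{equation}\label{eq:sandwich}
\phi^{\cvx}-\rho K\le\phi^{\pure}\le\phi^{\ori}\le\phi^{\cvx},
\end{equation}
and $\rho\le(1-\beta)/4$. In particular, \eqref{eq:cvx} is exact outside the mixing window. An optimal solution of \eqref{eq:ori} is then obtained by solving \eqref{eq:cvx} with $a=0$ if $\sigma\ge1$, and with $h=0$ if $\sigma\le1/(2-\beta)$.
\end{thm}
\begin{proof}
The splits $h=d$ and $h=0$ are admissible, so Lemma~\ref{lem:split} gives the last two inequalities.

The functions $X$ and $Z$ are subadditive. For $b\ge0$ we have $\max\{b,Pb\}\le\max\{b,\beta Pb\}+(1-\beta)Pb$ and $\|Pb\|=\|b\|\le X(b)$. Hence
\[
X(b)\le Z(b)\le(2-\beta)X(b).
\]
Let $(h,a)$ be optimal for \eqref{eq:cvx} and let $d=h+a$, so that $K=wf(h)$. Then
\begin{align*}
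X(d)&\le X(h)+Z(a)=f(h)+\kappa Z(a),\\
\sigma Z(d)&\le\sigma(2-\beta)X(h)+\sigma Z(a)=f(h)+\eta X(h).
\end{align*}
This settles the cases $\kappa\le0$ and $\eta\le0$. In the window, the excess $\Delta=\min\{X(d),\sigma Z(d)\}-f(h)$ satisfies
\[
f(h)=X(h)+\sigma Z(a)\ge\Delta/\eta+\sigma\Delta/\kappa=\Delta/\rho ,
\]
which is the first inequality of \eqref{eq:sandwich}. Finally,
\[
4\rho\le\eta+\kappa/\sigma\le(\eta+\kappa)/\sigma=1-\beta
\]
by the inequality of harmonic and arithmetic means.
\end{proof}

The upper threshold $\sigma=1$ already appears in \cite[Proposition~1]{WRPC} for star-to-complete networks; see also \cite{WPC}.

\section{When Is Driver Priority Free?}
\label{sec:free}

Inside the window a mixed fleet can beat both pure fleets. We now give conditions on the network under which \eqref{eq:cvx} still finds the optimal mix.

\begin{definition}
A partition of the locations into groups is \emph{symmetric} if $\theta$ is constant on each group and $A$ commutes with the matrix $\Pi$ that averages a vector over each group. Its \emph{quotient} has entries $\bar\alpha_{IJ}=\sum_{j\in J}\alpha_{ij}$, which do not depend on $i\in I$.
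\end{definition}

\begin{thm}\label{thm:exact}
We have $\phi^{\ori}=\phi^{\cvx}$ for all $s$, $\omega$ and $F$ if $A$, or the quotient of a symmetric partition, has one of the following forms:
\begin{enumerate}
\item it has two locations;
\item it is complete, \emph{i.e.}, $\alpha_{ij}=1/(n-1)$ for $i\ne j$;
\item its graph is bipartite, and locations on the same side have equal rows;
\item $\alpha_{jl}\le(1+1/\beta)\alpha_{il}$ for all $i,j,l$.
\end{enumerate}
\end{thm}
\begin{proof}
By Theorem~\ref{thm:main} we may assume that $\sigma$ is in the window. Suppose first that $A$ itself has one of the four forms. Fix $d$, and among the minimizers of $f$ on $[0,d]$ choose $h$ with $\|h\|$ largest. We show that $h$ is admissible.

Since $f$ is convex and piecewise linear, $h$ also minimizes $f(h)-\eps\one^Th$ on $[0,d]$ for some $\eps\in(0,\kappa)$. The subgradient optimality condition gives $u,v\in[0,1]^n$ with the following properties. We have $u_l=1$ if $\beta(Ph)_l>h_l$, and $u_l=0$ if $\beta(Ph)_l<h_l$. Likewise $v_l=1$ if $(Pa)_l>a_l$, and $v_l=0$ if $(Pa)_l<a_l$. With $E=\beta u-\sigma v$ and $\kappa'=\kappa-\eps>0$, the number
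\[
\kappa'+(AE)_l-u_l+\sigma v_l
\]
is nonnegative if $a_l>0$ and nonpositive if $h_l>0$.

Suppose \eqref{eq:adm} fails at $i$. Then $a_i>0$ and $u_i=1$, so
\begin{equation}\label{eq:i}
(AE)_i>\sigma(1-v_i)\ge0 .
\end{equation}
Also $h\ne0$, so $\|h\|>\beta\|Ph\|$, and some $j$ has $h_j>\beta(Ph)_j$. There $u_j=0$, and
\begin{equation}\label{eq:j}
\kappa'+(AE)_j\le E_j\le0 .
\end{equation}
Choose $k$ to maximize $E_k$ subject to $\alpha_{ik}>0$. By \eqref{eq:i}, $E_k>0$. Since $\beta<\sigma$, this forces $v_k<1$, so $a_k\ge(Pa)_k\ge\alpha_{ik}a_i>0$. Therefore
\begin{equation}\label{eq:k}
\kappa'+(AE)_k\ge u_k-\sigma v_k\ge E_k/\beta>0 .
\end{equation}
In particular, both $(AE)_i$ and $(AE)_k$ exceed $(AE)_j$. Each form now gives a contradiction.

\underline{Case 1:} Both $i$ and $k$ differ from $j$, so $k=i$. Then $(AE)_i\le E_i=\beta-\sigma v_i$, contrary to \eqref{eq:i}.

\underline{Case 2:} Here $(AE)_k-(AE)_j=(E_j-E_k)/(n-1)<0$.

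\underline{Case 3:} Locations $i$ and $k$ are on opposite sides, so row $j$ equals row $i$ or row $k$.

\underline{Case 4:} By strong connectivity every column has a positive entry. Hence all entries are positive, and $E_k=\max_lE_l$. Every row dominates $\beta/(1+\beta)$ times row $j$, so \eqref{eq:j} gives
\[
(AE)_l\le\frac{E_k-\beta\kappa'}{1+\beta}\qquad\text{for all }l .
\]
Taking $l=k$ and using \eqref{eq:k} yields $E_k\le\beta\kappa'$. Taking $l=i$ then contradicts \eqref{eq:i}.

Thus $C^{\ori}=C^{\cvx}$ for each of the four forms. Now consider a symmetric partition. The matrix $\Pi$ is symmetric, so it also commutes with $P$. Applying $\Pi$ to $h,a,x,z$ preserves feasibility in \eqref{eq:cvx} and, by concavity, does not lower the objective. So \eqref{eq:cvx} has an optimal solution that is constant on groups. For such vectors, $f$ and \eqref{eq:adm} are those of the quotient, applied to group totals. The first part of the proof, applied to the quotient, gives an admissible split of no greater cost.
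\end{proof}

Forms 2 and 3 cover complete networks and stars with arbitrary $\theta$. Form 1, with the hub as one group and the leaves as the other, covers all the star-to-complete demand patterns of \cite{BCS,WRPC}. Form 4 holds for every $\beta$ if the probability of traveling to any given group varies by at most a factor of two across origins.

\section{Can the Guarantee Be Improved?}
\label{sec:hard}

In this section $\sigma$ lies in the mixing window. We show that neither the window nor the constant $\rho$ in Theorem~\ref{thm:main} can be improved. The mechanism is that drivers who arrive at a location in surplus must be offered its rides. These rides may carry them into a region that AVs serve more cheaply. The resulting loss saturates once all rides at that location are taken, so it acts as a fixed charge.

We first reduce profit maximization to fixed demand. We then establish a gap for a covering problem and encode that problem in a network.

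\subsection{From Fixed Demand to Prices}

The costs $C^{\ori}$ and $C^{\cvx}$ are defined for every stochastic $A$ and every $d\ge0$, whether or not Assumption~\ref{as:1} holds.

\begin{lemma}\label{lem:transfer}
Let $A$ be stochastic with zero diagonal, let $d\ge0$ be nonzero, and let $\zeta\in(0,1)$. Consider the network with
\begin{gather*}
A'=(1-\zeta)A+\zeta\,\frac{\one\one^T-I}{n-1},\\
d'=d+\frac{\zeta\|d\|}{n}\one,\qquad\theta=2d',
\end{gather*}
and $F$ uniform on $[0,w/\zeta]$. It has zero diagonal and satisfies Assumption~\ref{as:1}. Up to errors $O(\zeta w\|d\|)$, with constants depending only on $\beta$, it has
\begin{gather*}
\phi^{\ori}=R(d')-wC^{\ori}_A(d),\\
\phi^{\cvx}=R(d')-wC^{\cvx}_A(d),\qquad K=wC^{\cvx}_A(d).
\end{gather*}
\end{lemma}
\begin{proof}
Let $C$ be either cost, and put $M=6/(1-\beta)$. Take any two pairs $(A,d)$ and $(\tilde A,\tilde d)$ in which corresponding rows of the matrices are within $\ell_1$ distance $\psi$. We claim that
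\begin{equation}\label{eq:lip}
C_{\tilde A}(\tilde d)\le C_A(d)+M\big(\|\tilde d-d\|+\psi\|d\|\big).
\end{equation}
Let $h$ attain $C_A(d)$, and put $e=|\tilde d-d|$. For $C^{\cvx}$, take $\tilde h=\min\{h,\tilde d\}$. For $C^{\ori}$, put $x=\max\{h,\beta Ph\}$, so that $h=\min\{x,d\}$, and take
\begin{gather*}
\Delta=\beta(I-\beta\tilde P)^{-1}\big(\tilde Pe+|(\tilde P-P)h|\big)\ge0,\\
\tilde h=\min\{x+\Delta,\tilde d\}.
\end{gather*}
Then $|\tilde h-h|\le\Delta+e$, whence $\beta\tilde P\tilde h\le\beta Ph+\Delta\le x+\Delta$. So $\tilde h$ is admissible. In both cases $\|\tilde h-h\|\le(\|e\|+\psi\|d\|)/(1-\beta)$. The cost changes by at most $4\|\tilde h-h\|+2\|e\|+\psi\|d\|$, which proves \eqref{eq:lip}.

Now let $b$ maximize $R-wC_{A'}$ on $[0,\theta]$. Since $R(d')-R(b)=\bar p\sum_i(b_i-d_i')^2/\theta_i$, the Cauchy--Schwarz inequality, optimality of $b$ and \eqref{eq:lip} give
\[
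\frac{\bar p\,\|b-d'\|^2}{\|\theta\|}\le R(d')-R(b)\le wM\|b-d'\| .
\]
Thus $\|b-d'\|\le M\zeta\|\theta\|\le4M\zeta\|d\|$. The three estimates follow from the last display and from \eqref{eq:lip}, used in both directions.
\end{proof}

\subsection{A Covering Problem}

A \emph{$D$-bounded system} consists of a set $G$ of \emph{gates} and $N$ \emph{clauses}. Each clause has its own list of between $1$ and $D$ \emph{options}, and each option is a nonempty set of at most $D$ gates. A set $W\subseteq G$ \emph{satisfies} a clause if it contains one of its options. Given $\eps\in(0,1/2)$, the system is
\begin{itemize}
\item a \emph{yes-instance} if some $W$ with $|W|\le\eps|G|$ satisfies every clause;
\item a \emph{no-instance} if every $W$ with $|W|\le(1-\eps)|G|$ satisfies at most $\eps N$ clauses.
\end{itemize}
The \emph{trivial system}, with one gate, one clause and one option, is a no-instance.

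This is a gap version of the minimum monotone satisfying assignment problem, whose connection with Label Cover is known \cite{ABMP,DS}. We prove the form we need, using a product gadget in the style of the set cover reductions of \cite{LY,Feige}.

We use the following theorem \cite{ALMSS,Raz}, in the regular form that follows from \cite{Feige}. For every $\eps_0>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the following problem is NP-hard. The input is a biregular bipartite graph on $U\cup V$, with a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling satisfies $e=uv$ if $\pi_e$ sends the label of $u$ to that of $v$. One must distinguish inputs in which all edges can be satisfied from those in which at most a fraction $\eps_0$ can.

\begin{lemma}\label{lem:gap}
For each $\eps\in(0,1/2)$ there is $D$ such that it is NP-hard to distinguish yes-instances from no-instances among $D$-bounded systems.
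\end{lemma}
\begin{proof}
Put $Q=\lceil1/\eps\rceil$, $b=Q\ln(2/\eps)$ and $\eps_0=\eps^2/(8b^2)$. Choose $J$ with $(1-\eps^2/8)^J\le\eps$. The gates are the pairs $(u,\varphi)$ with $u\in U$ and $\varphi:\Sigma\to\{1,\dots,Q\}$. For $l\in\Sigma$, define the block $B(u,l)=\{(u,\varphi):\varphi(l)=1\}$.

A \emph{wedge} is an ordered pair of edges $e=uv$, $e'=u'v$, possibly equal. Labels $(l,l')$ are \emph{consistent} for it if $\pi_e(l)=\pi_{e'}(l')$. If some wedge has no consistent labels, the input is not fully satisfiable and we output the trivial system. Otherwise the clauses are the $J$-tuples of wedges. An option chooses consistent labels for each of the $J$ wedges and is the union of the $2J$ corresponding blocks. The system has polynomial size and is $D$-bounded for some $D=D(\eps)$.

If a labeling satisfies all edges, the blocks of its labels on $U$ contain a fraction $1/Q\le\eps$ of the gates and satisfy every clause.

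Suppose that at most a fraction $\eps_0$ of the edges can be satisfied, and let $|W|\le(1-\eps)|G|$. Call $u$ \emph{short} if at least a fraction $\eps/2$ of its gates lie outside $W$. At least a fraction $\eps/2$ of $U$ is short. By biregularity and Jensen's inequality, both ends of a random wedge are short with probability at least $\eps^2/4$.

Let $\Lambda_u=\{l:B(u,l)\subseteq W\}$. For short $u$ we have $\eps/2\le(1-1/Q)^{|\Lambda_u|}$, so $|\Lambda_u|\le b$. Call a wedge \emph{covered} if it has consistent labels in $\Lambda_u\times\Lambda_{u'}$. Label each $u$ uniformly from $\Lambda_u$. Label each $v$ by choosing a random edge $u'v$ and projecting a fresh uniform element of $\Lambda_{u'}$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $b^{-2}$ times the fraction of wedges that are covered and have two short ends. The latter fraction is thus at most $b^2\eps_0=\eps^2/8$.

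Hence at least a fraction $\eps^2/8$ of the wedges are not covered. A clause satisfied by $W$ consists of covered wedges, so at most $(1-\eps^2/8)^JN\le\eps N$ clauses are satisfied.
\end{proof}

\subsection{The Network}

Let $q_0=\min\{1,\kappa/\lambda\}$. The construction has parameters $q,\tau>0$ with $q+\tau=q_0$, an integer $L\ge1$, a number $\chi\in(0,1)$, and $\nu>0$. Put
\begin{gather*}
S=\beta+\dots+\beta^L,\qquad \mu=\nu N/|G|,\\
\Gamma=\lambda(q_0+qS)-\kappa,\qquad
\gamma=\frac{\beta(\kappa-\lambda\chi)}{1-\beta+\beta\chi}.
\end{gather*}
We require
\begin{equation}\label{eq:par}
\Gamma>0,\quad\gamma>0,\quad
\nu\le\min\{\eps\beta\tau/D,\ \Gamma/\gamma\}.
\end{equation}
Given a $D$-bounded system, define $(A,d)$ as follows.
\begin{itemize}
\item A clause $c$ has a path $c_0\to\dots\to c_L$. The demand at $c_l$ is $q\beta^{l+1}$ for $l<L$. The demand at $c_L$ is zero, and its row points to an arbitrary gate.
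\item An option $o$ of $c$ has two locations $o',o''$, each with demand $1/2$. Each sends a fraction $q$ of its riders to $c_0$, a fraction $\tau/|o|$ to every gate in $o$, and the remaining fraction $1-q_0$ to the other location of the pair.
\item A gate $g$ is a location with demand $\mu$, whose riders divide equally between two further locations $g',g''$. Each of these has demand $\mu/(2\chi)$, and sends a fraction $\chi$ to $g$ and the rest to the other.
\end{itemize}
The matrix $A$ is stochastic with zero diagonal.

\begin{lemma}\label{lem:net}
Under \eqref{eq:par}, $C^{\cvx}(d)=\sigma Z(d)-\Gamma N$. The difference $C^{\ori}(d)-C^{\cvx}(d)$ is at most $\eps\gamma\nu N$ for a yes-instance, and at least $(1-2\eps)\gamma\nu N$ for a no-instance. Moreover,
\begin{equation}\label{eq:size}
\begin{aligned}
\sigma N(qS+\nu/\chi)&\le\sigma\|d\|\le C^{\cvx}(d)\\
&\le N(2D+qS+\nu+\nu/\chi).
\end{aligned}
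\end{equation}
\end{lemma}
\begin{proof}
Write $f(h)-\sigma Z(d)=\sum_if_i$, where
\begin{align*}
f_i={}&\max\{h_i,\beta(Ph)_i\}+\sigma\max\{a_i,(Pa)_i\}\\
&-\sigma\max\{d_i,(Pd)_i\}.
\end{align*}
At the locations $o',o'',g',g''$ we have $d_i\ge(Pd)_i$, with equality at $g',g''$. Hence
\begin{equation}\label{eq:t1}
f_i\ge\kappa h_i,
\end{equation}
with equality if $h_i\ge\beta(Ph)_i$ and $a_i\ge(Pa)_i$. At the locations $c_l$ and $g$ we have $d_i\le(Pd)_i$. Hence
\begin{equation}\label{eq:t2}
f_i\ge-\lambda(Ph)_i+\big(h_i-\beta(Ph)_i\big)^+,
\end{equation}
with equality if $a_i\le(Pa)_i$.

\underline{A lower bound for all splits.} Put
\begin{gather*}
\xi_o=h_{o'}+h_{o''},\qquad b_g=h_{g'}+h_{g''},\\
\Xi_c=\sum_{o\text{ of }c}\xi_o,\quad
\bar\Xi_c=\min\{1,\Xi_c\},\quad
\ell_g=\sum_{o\ni g}\frac{\xi_o}{|o|}.
\end{gather*}
The options of $c$ contribute at least $\kappa\Xi_c$ to $\sum_if_i$. Since $(Ph)_g=\tau\ell_g+\chi b_g$, the three locations of a gate contribute at least $-\lambda\tau\ell_g+(\kappa-\lambda\chi)b_g$.

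On the path of $c$, let $m_l=(Ph)_{c_l}$ and $e_l=(h_{c_l}-\beta m_l)^+$. Then $m_0=q\Xi_c$ and $m_{l+1}=h_{c_l}\le\beta m_l+e_l$. Since $h_{c_0}\le\beta q$, we also have $m_1\le\beta q\bar\Xi_c+e_0$. Therefore
\[
\sum_{l=1}^Lm_l\le qS\bar\Xi_c+\frac1{1-\beta}\sum_le_l .
\]
As $\lambda<1-\beta$, \eqref{eq:t2} shows that the path contributes at least $-\lambda q\Xi_c-\lambda qS\bar\Xi_c$.

Adding these bounds, and using $\sum_g\ell_g=\sum_c\Xi_c$ and $\kappa\ge\lambda q_0$, we obtain
\begin{equation}\label{eq:master}
f(h)\ge\sigma Z(d)-\Gamma\sum_c\bar\Xi_c+(\kappa-\lambda\chi)\sum_gb_g .
\end{equation}

\underline{Splits that attain the bound.} Select one option of each clause. Put $h=d$ at the selected options and on all paths, and $h=0$ at the other options. At each gate choose $h_g\in[0,\mu]$ and set
\[
h_{g'}=h_{g''}=\frac{\beta h_g}{2(1-\beta+\beta\chi)},
\]
subject to $h_g\le\beta(\tau\ell_g+\chi b_g)$. Since $\chi b_g\le h_g\le\mu$, this is a split.

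At an option, either $a_i=(Pa)_i=0$ or $h_i=(Ph)_i=0$, so \eqref{eq:t1} is tight. On the paths, $a_i=0$ and $e_l=0$. At $g',g''$ we have $h_i=\beta(Ph)_i$, and hence $a_i\ge(Pa)_i$. At $g$ we have $(Pa)_g\ge\mu-\chi b_g\ge a_g$. Since $\Xi_c=1$, every estimate above is an equality, and
\begin{equation}\label{eq:tight}
f(h)=\sigma Z(d)-\Gamma N+\gamma\textstyle\sum_gh_g .
\end{equation}
Taking all $h_g=0$ and comparing with \eqref{eq:master} gives the formula for $C^{\cvx}(d)$.

\underline{Yes-instances.} Select options contained in $W$, where $|W|\le\eps|G|$. For $g\notin W$ we have $\ell_g=0$, and we take $h_g=0$. For $g\in W$, take a solution $h_g\in[0,\mu]$ of $h_g=\min\{\mu,\beta(\tau\ell_g+\chi b_g)\}$, which exists by the intermediate value theorem. This split is admissible, and $\sum_gh_g\le\eps\nu N$. Now apply \eqref{eq:tight}.

\underline{No-instances.} Let $h$ be admissible. At $g',g''$ we have $\beta(Ph)_i\le d_i$, so $h_i\ge\beta(Ph)_i$. Hence $b_g\ge\beta(h_g+(1-\chi)b_g)$, that is, $(\kappa-\lambda\chi)b_g\ge\gamma h_g$.

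Let $W=\{g:\beta\tau\ell_g\ge\mu\}$. By \eqref{eq:adm}, $h_g=\mu$ on $W$. If $|W|>(1-\eps)|G|$, then \eqref{eq:master} gives $f(h)\ge C^{\cvx}(d)+(1-\eps)\gamma\nu N$. Otherwise $W$ satisfies at most $\eps N$ clauses. Every option $o$ not contained in $W$ adds at least $\xi_o/D$ to $\sum_{g\notin W}\ell_g$, and this sum is at most $\nu N/(\beta\tau)$. So
\[
\sum_c\bar\Xi_c\le\eps N+\frac{D\nu N}{\beta\tau}\le2\eps N .
\]
Then \eqref{eq:master} gives $f(h)\ge C^{\cvx}(d)+(1-2\eps)\Gamma N$, and $\Gamma\ge\gamma\nu$.

\underline{Size.} If there are $N'\le DN$ options, then $\|d\|=N'+N(qS+\nu+\nu/\chi)$ and $Z(d)=\|d\|+\|(d-Pd)^+\|=\|d\|+q_0N'$. Since $\sigma\|d\|\le C^{\cvx}(d)\le Z(d)$, we obtain \eqref{eq:size}.
\end{proof}

\subsection{Sharpness of Theorem~\ref{thm:main}}

A \emph{convex reformulation} is a program that maximizes $R(d)$ minus a convex cost, subject to $0\le d\le\theta$ and further convex constraints. It may have any number of auxiliary variables. The cost and the further constraints may depend arbitrarily on $A,\beta,\omega,s$, but not on $\theta$. Both \eqref{eq:old} and \eqref{eq:cvx} define programs of this kind.

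\begin{thm}\label{thm:hard}
The following hold already for networks with zero diagonal and uniform $F$.
\begin{enumerate}
\item For all $\beta,\omega,s$ with $\sigma$ in the mixing window, there are $A$ and $F$ for which no convex reformulation has value $\phi^{\ori}$ for every $\theta$. For some $\theta$, we have $\phi^{\ori}<\phi^{\cvx}$, and AV priority earns strictly more than $\phi^{\ori}$.
\item For all fixed rational $\beta,\omega,s$ with $\sigma$ in the mixing window, there is $c>0$ such that approximating $\phi^{\ori}$ within a factor $1+c$ is NP-hard.
\item For every rational $t\in(0,1)$ and every $\eps\in(0,1/9)$, there is $\beta_0<1$ with the following property. Fix rational $\beta\in(\beta_0,1)$ and $\omega>0$, and let $\sigma=1-t(1-\beta)$. Then it is NP-hard to distinguish between
\begin{align*}
\phi^{\ori}&\ge\phi^{\cvx}-4\eps\rho K\quad\text{and}\\
\phi^{\ori}&\le\phi^{\cvx}-(1-4\eps)\rho K .
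\end{align*}
\end{enumerate}
\end{thm}
\begin{proof}
We first check that \eqref{eq:par} can be met throughout the window. We have $\lambda q_0/(1-\beta)>\kappa$. This is immediate if $q_0=\kappa/\lambda$, and it is the condition $\eta>0$ if $q_0=1$. Thus $\Gamma>0$ for small $\tau$ and large $L$. Taking $\chi=q_0/2$ gives $\gamma>0$, and we then take $\nu$ small. In parts 1 and 2 we use these choices with $\eps=1/5$.

\underline{Part 1:} Use the trivial system. Write $d=d^1+d^2$, where $d^2$ is the demand at $g,g',g''$. The split $h=d^1$ is the one in \eqref{eq:tight} with $h_g=0$. Pure fleets are admissible, so Lemma~\ref{lem:net} gives
\begin{align*}
\tfrac12C^{\ori}(2d^1)+\tfrac12C^{\ori}(2d^2)&\le X(d^1)+\sigma Z(d^2)\\
&=C^{\cvx}(d)<C^{\ori}(d).
\end{align*}
Apply Lemma~\ref{lem:transfer} to $2d^1$, $2d^2$ and $d$, with the same small $\zeta$. The three networks share $A'$ and $F$, while $\theta$ and $R(d')=\bar p\|\theta\|/4$ depend linearly on the demand. Hence $\phi^{\ori}$ is not concave in $\theta$, and $\phi^{\ori}<\phi^{\cvx}$ on the third network. On the other hand, $R$ is a sum of perspectives of a concave function, so it is jointly concave in $(d,\theta)$. The value of every convex reformulation is therefore concave in $\theta$.

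It remains to treat AV priority on the third network. Let $O$ be the set of option and path locations. Under $A$, every location of $O$ leads to $g$, and no rider enters $O$ from outside. In particular, the block of $A$ on $O$ has spectral radius below one. For small $\zeta$ there is thus a unique $\bar a\ge0$ with $\bar a=d'$ outside $O$ and $\bar a=P'\bar a$ on $O$, and $\bar a\to d^2$ as $\zeta\to0$. The vector $a=\min\{\bar a,d'\}$ satisfies $a\ge\min\{d',P'a\}$, so it can be realized under AV priority. Its profit is $R(d')-wC^{\cvx}(d)-o(1)$, which exceeds $\phi^{\ori}$ for small $\zeta$.

\underline{Part 2:} Combine Lemmas~\ref{lem:transfer}--\ref{lem:net}, choosing all parameters to be rational constants. By \eqref{eq:size}, $\|d\|=O(N)$. So a small constant $\zeta$ makes the errors in Lemma~\ref{lem:transfer} at most $w\gamma\nu N/10$. The number $\Phi=R(d')-wC^{\cvx}(d)$ is $O(N)$ and computable in polynomial time. Yes-instances have $\phi^{\ori}\ge\Phi-0.3\,w\gamma\nu N$, and no-instances have $\phi^{\ori}\le\Phi-0.5\,w\gamma\nu N$. This is a constant relative gap.

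\underline{Part 3:} Now $\kappa=t(1-\beta)$ and $\lambda=(1-t)(1-\beta)$, so $q_0$ does not depend on $\beta$. For $\beta$ near $1$, $\sigma$ is in the window, and $\rho/(1-\beta)\to t(1-t)$. Take $D$ from Lemma~\ref{lem:gap}, and put $q=\tau=q_0/2$ and $\nu=\Gamma/\gamma$. We take three limits in turn.

First let $\beta\to1$ with $L$ and $\chi$ fixed. Then $S\to L$, and
\begin{gather*}
\frac{\Gamma}{1-\beta}\to\Gamma_L:=(1-t)(q_0+qL)-t,\\
\frac{\gamma}{1-\beta}\to\frac{t-(1-t)\chi}{\chi},\qquad
\nu\to\frac{\chi\Gamma_L}{t-(1-t)\chi}.
\end{gather*}
Next let $\chi\to0$. Then $\nu\to0$ and $\nu/\chi\to\Gamma_L/t$. Finally let $L\to\infty$. Then $\Gamma_L\sim(1-t)qL$, and both outer bounds in \eqref{eq:size} are asymptotic to $NqL/t$. Thus $\Gamma N/((1-\beta)C^{\cvx}(d))$ tends to $t(1-t)$, uniformly over $D$-bounded systems.

We can therefore fix $L$, then $\chi$, then $\beta_0$, so that for $\beta>\beta_0$ condition \eqref{eq:par} holds and
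\[
1-\eps\le\frac{\gamma\nu N}{\rho\,C^{\cvx}(d)}\le1+\eps .
\]
By Lemma~\ref{lem:net}, the ratio $(C^{\ori}(d)-C^{\cvx}(d))/(\rho C^{\cvx}(d))$ is at most $2\eps$ for yes-instances and at least $1-3\eps$ for no-instances. Since $\sigma\|d\|\le C^{\cvx}(d)$, Lemma~\ref{lem:transfer} with a small constant $\zeta$ puts $(\phi^{\cvx}-\phi^{\ori})/(\rho K)$ within $\eps$ of this ratio.
\end{proof}

For uniform $F$, the numbers $\phi^{\cvx}$ and $K$ and the best pure fleet can be computed in polynomial time by convex quadratic programming \cite{KTK}. By Theorem~\ref{thm:main}, that fleet earns at least $\phi^{\ori}-\rho K$. In the setting of part 3, an algorithm that always earned $\phi^{\ori}-(1-9\eps)\rho K$ would distinguish the two cases. So the constant $\rho$ is asymptotically optimal among polynomial-time algorithms unless $\mathrm{P}=\mathrm{NP}$.

\section{Numerical Study}
\label{sec:num}

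Four locations suffice to see the cost of priority. Let riders travel along $1\to2\to3\to4\to2$, with $d=(2,1,1,1)$, $\beta=1/2$ and $\sigma=4/5$. Use \eqref{eq:t1} at locations $1$ and $3$, \eqref{eq:t2} at location $2$, and $f_4\ge h_4-\sigma\min\{h_3,h_4\}$. These give
\[
f(h)\ge5.6+0.1\,(h_3-h_1).
\]
Every split has $h_1\le2$, and admissible splits also have $h_3\ge h_2/2\ge h_1/4$. This proves that the first two rows of Table~\ref{tab:ex} are optimal.

\begin{table}[h]
\caption{Operating cost in units of $w$}
\label{tab:ex}
\centering
\begin{tabular}{|l|c|c|}
\hline
Fleet & Driver rides $h$ & Cost\\
\hline
Mixed, no priority & $(2,0,0,0)$ & $5.40$\\
Mixed, driver priority & $(2,1,1/2,1/2)$ & $5.45$\\
Drivers only & $(2,1,1,1)$ & $5.50$\\
AVs only & $(0,0,0,0)$ & $5.60$\\
\hline
\end{tabular}
\end{table}

Without priority, drivers serve the one-way trips and AVs serve the cycle. With priority, the drivers who reach location $2$ must be admitted to the cycle, and half of the gain from mixing is lost. By Lemma~\ref{lem:transfer}, the gap between the first two rows persists, up to an arbitrarily small error, on strongly connected networks with optimized prices.

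\section{Conclusions}
\label{sec:conc}

Profit maximization with driver priority has an exact convex reformulation on all networks precisely when $\sigma\le1/(2-\beta)$ or $\sigma\ge1$. Between these thresholds, the program \eqref{eq:cvx} is exact on the networks of Theorem~\ref{thm:exact}, and its error on any network is at most a fraction $\rho\le(1-\beta)/4$ of the operating cost.

The hardness bound matches $\rho$ as $\beta\to1$. For fixed $\beta$ it excludes an approximation scheme, but we have not determined the best constant. The results also rely on equal travel times, and the mixing window for unequal times remains to be found.

\end{document}
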